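\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathcal{E}}

\title{A Short Proof of the Semidefinite Programming Reduction for
Dissipative Bilinear Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stefanatos and Khaneja reduced an optimal transfer problem for dissipative
bilinear systems, whose coupling matrix is irreducible with negative definite
symmetric part, to a semidefinite program. We give a short proof of this
reduction. The trajectory is built from one small arc and its shrunken copies,
and it satisfies the state constraints exactly. From every nonnegative starting
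point, the program gives the supremum of the achievable transfer. When all
starting coordinates are positive the supremum is attained, possibly with
infinitely many switchings. A five-dimensional example shows that attainment can
fail otherwise. It also disproves the conjecture that the program always has an
optimal solution of rank one.
\end{abstract}

\section{Introduction and Statement of the Problem}

Two coupled spins under transverse relaxation lead to the control system
\begin{equation}\label{bilinear}
\frac{dx}{d\tau}=-Vy\,,\qquad \frac{dy}{d\tau}=Vx+Ay\,,
\end{equation}
where $x,y\in\R^2$, the diagonal matrix $V$ contains the controls, and
\begin{equation}\label{twospin}
A=\begin{bmatrix}-\xi&-1\\ 1&-\xi\end{bmatrix},\qquad \xi>0\,.
\end{equation}
The aim is to move as much as possible of $x_1$ into $x_2$ \cite{KRLG}. The
transfer has to pass through the variables $y$, which decay, so part of the
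signal is lost.

Stefanatos and Khaneja \cite{SK} studied (\ref{bilinear}) for a real $n\times n$
matrix $A=\{a_{ij}\}$ such that $A+A^T$ is negative definite and $A$ is
\emph{irreducible}: for each nonempty proper subset $S$ of the indices, there
are $i\notin S$ and $j\in S$ with $a_{ij}\neq0$. In terms of $p_i=x_i^2+y_i^2$,
the unit vector $m=y/|y|$ and the time $dt=|y|^2d\tau$, the system reads
\begin{equation}\label{system}
\dot p=f(m)\,,\qquad f_i(m)=2m_i(Am)_i\,,\quad i=1,\dots,n\,.
\end{equation}
Inequalities between vectors are understood in every coordinate. We call a
measurable control $m$ on $[0,T]$, and its trajectory, \emph{admissible} if
$|m(t)|=1$ and $p(t)\ge0$ throughout. The main theorem of \cite{SK} concerns the
following question, which is Problem 3 there.

\begin{problem}\label{prob}
Given $p(0)=p^0\ge0$, make $p_n(T)$ as large as possible, over all final times
$T\ge0$ and all admissible controls of (\ref{system}).
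\end{problem}

Theorem 1 of \cite{SK} expresses the answer through a semidefinite program, a
method applied to spin chains in \cite{SGK}. Its proof, the only one known to
us, has two main steps. First, transfers along chains of coupled states show
that an optimal trajectory ends on the $p_n$-axis. Second, the eigenvectors of
an optimal matrix are applied periodically, and the period is made small so that
the trajectory approaches a line segment.

We replace the first step by the addition of a diagonal matrix. We replace the
second by one observation: \emph{an admissible trajectory stays admissible when
it is shrunk towards any point of the nonnegative orthant}. No approximation of
the segment is then needed. This also closes a gap, since a path near a segment
that touches the boundary of the orthant may leave the orthant
(Remark~\ref{periodic}). Starting points on the boundary need one more short
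argument, and for them the ``maximum achievable value'' of \cite{SK} must be
read as a supremum. We prove that this reading cannot be improved in general.

The ingredients have precedents. The matrix $\int mm^T$ and its spectral
decomposition are taken from \cite{SK}. Reaching a boundary point by an infinite
sequence of ever smaller moves is the idea of lim-reachability in continuous
Petri nets \cite{RTS,FH}. The device of first making coordinates positive by
small moves is used in \cite{FH,CLS}. Self-similar switching goes back to Fuller
\cite{Fuller}. No result of these papers is assumed below.

Section~\ref{reduction} contains the whole proof of the reduction, followed by
the description of the reachable set. Section~\ref{rank} relates the rank of
optimal matrices to attainment. Section~\ref{examples} treats the system
(\ref{twospin}) and the five-dimensional counterexample. The proof of the
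reduction does not depend on these last two sections.

\section{Proof of the Reduction to a Semidefinite Program}\label{reduction}

For symmetric matrices we write $\langle B,M\rangle=\tr(BM)$, and $M\succeq0$
means that $M$ is positive semidefinite. With $e_1,\dots,e_n$ the standard
basis, put
\[
A_i=e_ie_i^TA+A^Te_ie_i^T\,,\qquad
L(M)=\big(\langle A_1,M\rangle,\dots,\langle A_n,M\rangle\big)^T.
\]
The $A_i$ are the matrices of \cite{SK}. Since $f(m)=L(mm^T)$, every trajectory
satisfies
\begin{equation}\label{endpoint}
p(T)=p(0)+L(M)\,,\qquad M=\int_0^Tm(t)m(t)^T\,dt\succeq0\,.
\end{equation}
Since $\sum_iA_i=A+A^T$ is negative definite, all $a_{ii}$ are negative, and
there is $\mu>0$ such that
\begin{equation}\label{loss}
\sum_{i=1}^n\langle A_i,M\rangle\le-\mu\tr M\qquad\text{for all }M\succeq0\,.
\end{equation}
In particular an admissible trajectory lasts at most $\sum_ip_i^0/\mu$, so
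nothing is lost by considering finite $T$ only.

\begin{theorem}\label{main}
Let $A$ be irreducible with $A+A^T$ negative definite, and let $p^0\ge0$. The
semidefinite program
\begin{equation}\label{sdp}
\E=\max\big\{\langle A_n,M\rangle\ :\ M\succeq0,\ \
\langle A_i,M\rangle=-p_i^0\ \text{ for }i<n\big\}
\end{equation}
has an optimal solution, and the supremum of $p_n(T)$ in Problem~\ref{prob} is
$p_n^0+\E$. If $p^0>0$, the supremum is attained, and every optimal $M$ equals
$\int_0^Tmm^Tdt$ for some admissible control.
\end{theorem}

The controls come from the next lemma.

\begin{lemma}\label{shrink}
If $p>0$, $M\succeq0$ and $q=p+L(M)\ge0$, then some admissible control with
$\int_0^Tmm^Tdt=M$ steers $p$ to $q$.
\end{lemma}

\begin{proof}
Write $M=\sum_k\lambda_kv_kv_k^T$ with $\lambda_k>0$ and $|v_k|=1$. Starting at
$p$, apply each $v_k$ once, for a time $\varepsilon\lambda_k$. Because $p>0$, we
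can fix $\varepsilon\in(0,1)$ so small that the resulting arc $\gamma$ is
admissible. It ends at $p+\varepsilon L(M)=h(p)$, where
\[
h(z)=(1-\varepsilon)z+\varepsilon q\,.
\]
The map $h$ preserves the nonnegative orthant. It also sends trajectories to
trajectories: keep the control values and multiply their durations by
$1-\varepsilon$. Hence the arcs $\gamma,h(\gamma),h^2(\gamma),\dots$ are
admissible, and each begins where the previous one ends. Their concatenation has
$\int mm^Tdt=\sum_{l\ge0}\varepsilon(1-\varepsilon)^lM=M$, so it arrives at $q$
at time $T=\tr M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Upper bound.} Let an admissible trajectory end at $q=p^0+L(M)$, as in
(\ref{endpoint}). Since $L(e_ie_i^T)=2a_{ii}e_i$, the matrix
\[
M+\sum_{i<n}\frac{q_i}{2|a_{ii}|}\,e_ie_i^T
\]
is feasible for (\ref{sdp}), with objective value $q_n-p_n^0$. The case $T=0$
gives a feasible matrix of value $0$. By (\ref{loss}), the feasible matrices of
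nonnegative value satisfy $\mu\tr M\le\sum_{i<n}p_i^0$, so they form a compact
set. Thus the maximum $\E\ge0$ exists, and $q_n\le p_n^0+\E$.

\emph{Lower bound.} Now let $M$ be optimal and $q=p^0+L(M)=(p_n^0+\E)e_n\ge0$.
If $p^0>0$, Lemma~\ref{shrink} finishes the proof. If $p^0=0$, then $M=0$ by the
trace bound and there is nothing to prove.

Otherwise we first move off the boundary. While the current state $p$ has both
zero and positive coordinates, irreducibility gives $i,j$ with $p_i=0<p_j$ and
$a_{ij}\ne0$. For $v=a_{ij}e_i-2a_{ii}e_j$ we have $f_i(v)=-2a_{ii}a_{ij}^2>0$
and $f_k(v)=0$ for $k\ne i,j$. A short pulse of $v/|v|$ is therefore admissible,
makes $p_i$ positive and keeps $p_j$ positive. At most $n-1$ pulses lead to a
point $c>0$, as close to $p^0$ as we wish. Given $\delta\in(0,1)$, we may thus
arrange $c\ge(1-\delta)p^0$. Then
\begin{equation}\label{near}
c+L\big((1-\delta)M\big)=c-(1-\delta)p^0+(1-\delta)q\ \ge\ (1-\delta)q\ \ge\ 0\,.
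\end{equation}
Lemma~\ref{shrink} steers $c$ to this point, whose last coordinate is at least
$(1-\delta)(p_n^0+\E)$. As $\delta$ is arbitrary, the theorem follows.
\end{proof}

The proof is constructive. If only the first $N$ arcs in Lemma~\ref{shrink} are
used, the control has finitely many switchings and ends at
$q+(1-\varepsilon)^N(p-q)$. So such controls already give the supremum.

\begin{remark}\label{periodic}
The control of \cite{SK} applies each $v_k$ for a time $\lambda_k/N$ and repeats
this cycle $N$ times. After $l$ steps of the last cycle, the state is
$q-N^{-1}\sum_{k>l}\lambda_kf(v_k)$. For $i<n$ we have $q_i=0$, so the sign of
the $i$th coordinate does not depend on $N$. If it is negative, no increase of
$N$ restores the constraint. In Lemma~\ref{shrink} the cycles shrink in
proportion to the remaining distance, and the difficulty does not arise.
\end{remark}

\begin{remark}
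Irreducibility can be dropped. Apply pulses as long as a suitable pair $i,j$
exists. They stop at a point $c$ whose support $S$ contains that of $p^0$ and
satisfies $a_{ij}=0$ for $i\notin S$, $j\in S$. Let $v'$ denote $v$ with its
coordinates in $S$ set to zero. Then
$\sum_{i\notin S}f_i(v)=2v'^TAv'\le-\mu|v'|^2$, and so
\[
0\le\sum_{i\notin S}q_i\le-\mu\sum_k\lambda_k|v_k'|^2.
\]
All the $v_k$ therefore vanish outside $S$, and they leave the coordinates
outside $S$ unchanged. The proof of Lemma~\ref{shrink} then applies at $c$ as it
stands.
\end{remark}

The same argument describes all reachable points.

\begin{corollary}\label{reach}
Under the hypotheses of Theorem~\ref{main}, the closure of the set reachable
from $p^0$ by admissible controls is
\[
\mathcal R=\{\,p^0+L(M)\ :\ M\succeq0,\ \ p^0+L(M)\ge0\,\}\,.
\]
If $p^0>0$, every point of $\mathcal R$ is reachable.
\end{corollary}

\begin{proof}
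The set $\mathcal R$ contains the reachable set by (\ref{endpoint}). It is
compact by (\ref{loss}), and equals $\{0\}$ if $p^0=0$. For $p^0>0$ use
Lemma~\ref{shrink}. In the remaining case, (\ref{near}) gives a reachable point
for every $q=p^0+L(M)\in\mathcal R$, and this point tends to $q$ as $\delta\to0$
and $c\to p^0$.
\end{proof}

\section{Remarks on Rank and Attainment}\label{rank}

Positivity of $p^0$ is not needed for attainment when an optimal matrix has rank
one, a case already noted in \cite{SK}.

\begin{proposition}\label{rankone}
If (\ref{sdp}) has an optimal solution of rank at most one, then a constant
control attains the supremum in Problem~\ref{prob}.
\end{proposition}

\begin{proof}
Let $M=\lambda vv^T$ with $\lambda\ge0$ and $|v|=1$. Applied for a time
$\lambda$, the control $v$ traces the segment from $p^0$ to $(p_n^0+\E)e_n$,
which lies in the orthant.
\end{proof}

Such a solution is shown to exist for $n=2,3$ in \cite{SK}, and Conjecture 1
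there asserts that it exists for every $n$. Both the conjecture and attainment
fail in general.

\begin{proposition}\label{counter}
There are an irreducible $5\times5$ matrix $A$, with $A+A^T$ negative definite,
and a point $p^0\ge0$ such that no admissible control attains $p_5^0+\E$. For
these data, every optimal solution of (\ref{sdp}) has rank at least two.
\end{proposition}

The second assertion follows from the first by Proposition~\ref{rankone}. The
first is proved by the second example below.

\section{Examples}\label{examples}

We begin with (\ref{twospin}). For $\eta=\sqrt{1+\xi^2}-\xi$ we have
$1-\eta^2=2\xi\eta$, and hence
\[
\eta^2f_1(m)+f_2(m)=-2\xi(\eta m_1-m_2)^2.
\]
So $\E\le\eta^2p_1^0$. Equality is given by a multiple of $vv^T$ with
$v=(1,\eta)^T$, since $f_1(v)<0$. This recovers the transfer efficiency $\eta$
of \cite{KRLG,SK}.

For Proposition~\ref{counter}, take
\[
A=\begin{bmatrix}
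-1&-4&0&0&0\\
4&-6&0&-2&-3\\
0&-4&-2&0&0\\
0&0&-2&-1&0\\
0&3&0&0&-1
\end{bmatrix},\qquad p^0=(6,0,0,0,0)^T.
\]
The nonzero entries $a_{12},a_{21}$, $a_{25},a_{52}$ and $a_{32},a_{43},a_{24}$
make $A$ irreducible. Write $m=(x,a,b,c,y)^T$ and $w=(1,2,1,2,6)^T$. Expansion
gives
\begin{align}
m^TAm&=-x^2-y^2-4a^2-(a+b)^2-(a+b+c)^2,\label{neg}\\
w^Tf(m)&=-2(x-2a)^2-12(y-a)^2-4(a+b+c)^2.\label{dual}
\end{align}
By (\ref{neg}), $A+A^T$ is negative definite. The form (\ref{dual}) vanishes
exactly on the plane $K$ defined by $x=2a$, $y=a$, $a+b+c=0$, and on this plane
\begin{equation}\label{plane}
f(m)=\big(-24a^2,\ 2(c^2-b^2),\ 4(a^2-c^2),\ 2(b^2-a^2),\ 4a^2\big)^T.
\end{equation}

We first compute $\E$. By (\ref{dual}), $w^TL(M)\le0$ for all $M\succeq0$, which
gives $\E\le1$. The vectors
\[
v_1=(2,1,-1,0,1)^T,\quad v_2=(2,1,0,-1,1)^T,\quad v_3=(0,0,1,-1,0)^T
\]
lie in $K$, and $\sum_kf(v_k)=(-48,0,0,0,8)^T$ by (\ref{plane}). Thus
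$M=\frac18\sum_kv_kv_k^T$ is feasible with value $1$, and $\E=1$.

Suppose that an admissible trajectory has $p_5(T)=1$, so that $T>0$. The
quantity $w^Tp$ starts at $6$, does not increase, and ends at a value of at
least $6$. It is therefore constant, and $m(t)\in K$ for almost every $t$. On
$K$ we have $2f_2+f_3+2f_4=0$, so $2p_2+p_3+2p_4$ keeps its initial value $0$.
The state constraints then force $p_2=p_3=p_4=0$ throughout. By (\ref{plane}),
$|a|=|b|=|c|$ almost everywhere. Three real numbers of equal modulus and zero
sum must all vanish. Hence $m=0$ almost everywhere, contradicting $|m|=1$. This
proves Proposition~\ref{counter}.

\section{Conclusion}

For irreducible $A$ with negative definite symmetric part, the reduction of
\cite{SK} follows from the integrated equation (\ref{endpoint}), one arc
repeated at geometrically decreasing scales, and at most $n-1$ initial pulses.
The semidefinite program gives the supremum of the transfer from every
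nonnegative starting point. The supremum is attained when the starting point is
strictly positive or an optimal matrix has rank at most one. The example in
dimension five shows that it need not be attained when neither condition holds.

\end{document}
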